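# On the Time Needed to Construct a Nearly Optimal Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berman, DasGupta, Kao and Wang studied the problem of aligning $k$ partitions of a set, each with $q$ clusters, so as to minimize the total symmetric difference between aligned clusters. They gave a $(2-\frac2k)$-approximation and proved MAX-SNP-hardness for $k=3$. We determine the price in running time of improving the ratio to $1+\varepsilon$. Assuming the randomized Gap Exponential Time Hypothesis, and for $\varepsilon$ below an absolute constant, the best running time on instances with at most $k\ge3$ partitions and at most $q\ge2$ clusters is
$$2^{\Theta(q\cdot\min\{k,\ (\log q)/\varepsilon\})}$$
up to polynomial factors. In particular, under this hypothesis, some fixed ratio requires time $q^{\Omega(q)}$ with only $O(\log q)$ partitions. We also construct, unconditionally, partitions into pairs in which every subfamily of up to $\Omega(\log q)$ members attains the pairwise lower bound, while the whole family exceeds it by a factor of almost $\frac43$.

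**Keywords:** computational complexity, approximation schemes, Gap-ETH, consensus clustering.

## 1 Introduction

Several clusterings of the same data usually come with unrelated names for their clusters. Before they can be compared or averaged, one has to decide which clusters correspond to each other. Berman, DasGupta, Kao and Wang [4] formalized this task as follows.

> **Problem name:** partition clustering (PC; written $PC_k$ for $k$ partitions)
>
> **Instance:** Partitions $P_1,\dots,P_k$ of a universe $\Sigma$, where $P_j=\{S_{j,1},\dots,S_{j,q}\}$.
>
> **Valid Solutions:** an *alignment*, *i.e.*, a sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $\{1,\dots,q\}$.
>
> **Notation:** The sets $S_{1,\sigma_1(c)},\dots,S_{k,\sigma_k(c)}$ form *column* $c$. The size of the symmetric difference of $S$ and $T$ is $\Delta(S,T)$.
>
> **Objective:** *minimize* $f(\sigma)=\sum_{c=1}^q\sum_{j<r}\Delta(S_{j,\sigma_j(c)},S_{r,\sigma_r(c)})$.

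Gusfield [12] solved the case $k=2$ by matching. It was shown in [4] that $PC_3$ is MAX-SNP-hard, and that aligning all partitions to the best one among them achieves the ratio $2-\frac2k$ (see also [3]). Jain [14] showed that PC is equivalent to computing a mean partition. These results do not say how much time a ratio close to 1 costs. The hard instances of [4] have three partitions and can be solved exactly in time $2^{O(q)}$.

The closest work on this question concerns Euclidean clustering. PC is a special case of the chromatic means problem of Ding and Xu [10], so the scheme of Bhattacharya, Jaiswal and Kumar [6] approximates it in time $(q/\varepsilon)^{O(q/\varepsilon)}$ times a polynomial. For ordinary Euclidean means with $q$ centers, time $2^{(q/\varepsilon)^{1-\Omega(1)}}$ was excluded by Cohen-Addad et al. [8] under a hypothesis on expanders, and by Karthik and Minzer [15] under "Almost ETH". Those bounds leave a gap in the exponent, and they do not apply to PC, whose points must be the clusters of partitions. We prove a lower bound for PC that is tight, up to a constant factor in the exponent, in all three parameters.

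### 1.1 Basic Definitions

Logarithms are binary, $|I|$ is the size of an instance $I$, and $OPT$ is its optimum. An approximation algorithm must output an alignment; if randomized, it must succeed with probability at least $\frac23$.

Given an alignment, let $z_c(x)$ be the number of partitions that put the element $x$ in column $c$. Two partitions that put $x$ in different columns pay 2 for it, so
$$f(\sigma)=\sum_{x\in\Sigma}\Big(k^2-\sum_c z_c(x)^2\Big).\tag{1}$$

We use the following standard hypothesis in its randomized form.

**Definition 1** [11, 17] Gap-ETH *asserts that, for some constants $\delta_0,\gamma_0,D>0$, no randomized algorithm running in time $O(2^{\delta_0\nu})$ can distinguish satisfiable 3-CNF formulas with $\nu$ variables and at most $D\nu$ clauses from those in which every assignment violates more than a $\gamma_0$ fraction of the clauses.*

Put
$$B(k,q,\varepsilon)=q\cdot\min\Big\{k,\frac{\log q}{\varepsilon}\Big\},\qquad B(k,q,0)=qk.$$
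To state a lower bound that covers the different ways in which the parameters can grow, we index them by the order of magnitude of $B$.

**Definition 2** *A* regime *is a sequence $(k_m,q_m,\varepsilon_m)_{m\ge1}$ of integers $k_m\ge3$, $q_m\ge2$ and rationals $\varepsilon_m\ge0$, computable in time polynomial in $m$, with $B(k_m,q_m,\varepsilon_m)=\Theta(m)$. An algorithm* solves *the regime if, given $m$ and an instance with at most $k_m$ partitions of at most $q_m$ sets each, it finds an alignment of cost at most $(1+\varepsilon_m)OPT$.*

### 1.2 Brief Summary of Results

Let $\varepsilon_0>0$ be a sufficiently small absolute constant. We prove the following:

- Under Gap-ETH, every regime with $\varepsilon_m\le\varepsilon_0$ requires time $2^{\Omega(B)}$ (Theorem 3). This is the main result.
- Time $2^{O(B)}|I|^{O(1)}$ suffices, deterministically (Lemma 10). This uses standard techniques.
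- Hence PC has a polynomial-time approximation scheme when $q=O(\log|\Sigma|/\log\log|\Sigma|)$. Under Gap-ETH, it has none for any bound on $q$ of larger order (Corollary 11).
- The analysis in [4] bounds $OPT$ from below by aligning pairs of partitions optimally. Unconditionally, using subfamilies of $o(\log q)$ partitions in place of pairs cannot certify a ratio below $\frac43$, even for sets of size two (Theorem 12).

## 2 A Lower Bound on the Running Time for PC

**Theorem 3** *Assume Gap-ETH. There is a rational $\varepsilon_0>0$ such that, for every regime with all $\varepsilon_m\le\varepsilon_0$, there is a $\delta>0$ for which no randomized algorithm solves the regime in time $2^{\delta m}|I|^{O(1)}$.*

As in [4], we reduce from 3-MaxCut, the problem of finding a maximum cut in a cubic graph $G=(V,E)$. Write $n=|V|$, and let $mc(G)$ be the size of a maximum cut.

**Lemma 4** *Under Gap-ETH there are $\gamma,\delta_1\in(0,1]$ such that no randomized algorithm running in time $O(2^{\delta_1n})$ finds, in every cubic graph, a cut of size at least $mc(G)-\gamma n$ with probability at least $\frac12$.*

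**Proof.** Max-3SAT L-reduces to 3-MaxCut [1, 5, 18]. That is, there are constants $a,a'$ such that a formula with $M$ clauses is mapped in polynomial time to a cubic graph with $mc(G)\le aM$, and a cut within $y$ of optimal is mapped back to an assignment within $a'y$ of optimal. In a maximum cut every vertex meets at least two cut edges, so $n\le mc(G)\le aM\le aD\nu$. Take $\gamma<\gamma_0/(aa')$ and $\delta_1<\delta_0/(aD)$. Repeating the supposed algorithm a constant number of times would then contradict Definition 1. ∎

Fix this $\gamma$. Hidden constants in this section may depend on it. Most of the section is devoted to the following reduction, which compresses a graph into any prescribed number of columns.

**Lemma 5 (main reduction)** *There are constants $c_1,c_2>0$ and a randomized polynomial-time algorithm that, given a cubic graph $G$ and an integer $2\le q\le n$, outputs with probability at least $\frac34$ an instance of* PC *with these properties:*

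**(i)** *It has at most $c_1n/q$ partitions, each with at most $q$ sets.*

**(ii)** *From any alignment of cost at most $\big(1+c_2\min\{1,\frac{q\log q}{n}\}\big)OPT$, one can compute in polynomial time a cut of size at least $mc(G)-\gamma n$.*

Here is an overview. We pack up to $\frac12\log q$ vertices into one element of the universe, called a *token*. The column in which a token usually lies encodes the sides of all its vertices. Such packing is the usual route to bounds of the form $q^{\Omega(q)}$ [9, 16]. The difficulty here is that only $O(n/q)$ partitions are available, so a typical partition must test $\Omega(q)$ edges at once, using a single set of available columns. We achieve this by packing together only vertices whose edges are tested on the same timetable, up to a cyclic shift.

Throughout, $E$ is split greedily into five matchings $M_1,\dots,M_5$. The ends of each edge are called, arbitrarily, its *0-end* and its *1-end*.

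We first dispose of bounded $q$.

**Lemma 6 (two columns)** *In polynomial time one can construct $n$ partitions with two sets each, such that an alignment of cost at most $(1+\varepsilon)OPT$ yields a cut of size at least $mc(G)-\frac54\varepsilon n^2$.*

**Proof.** Choose $d$ with $n<2^d\le2n$, and let $\Sigma=\{1,\dots,5\}\times\mathbb F_2^d$. We define a vector $v_x\in\{\pm1\}^\Sigma$ for every vertex $x$. For each $i$, assign distinct nontrivial characters of $\mathbb F_2^d$ to the edges of $M_i$ and to the vertices missed by $M_i$. On $\{i\}\times\mathbb F_2^d$, a missed vertex uses its own character, and the two ends of an edge with character $\chi$ use $\chi$ and $-\chi$. For $x\ne y$, the product $\langle v_x,v_y\rangle$ is $-2^d$ if $\{x,y\}\in E$, and is 0 otherwise.

Let $P_x$ split $\Sigma$ by the sign of $v_x$. An alignment is a choice of signs $\sigma_x$, and hence a cut. If the cut has size $w$, the cost is
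$$\sum_{x<y}\big(|\Sigma|-\sigma_x\sigma_y\langle v_x,v_y\rangle\big)=2^d\Big(5\binom n2+|E|-2w\Big).$$
This is at most $\frac52n^22^d$, and the claim follows. ∎

For large $q$ we pass through an auxiliary problem.

> **Problem name:** Token Placement (ToP)
>
> **Instance:** A set $C$ of *slots*, a set $U$ of *tokens*, and $K$ *rounds*. Round $r$ has a set $F_r\subseteq C$ of *open* slots and at most $|F_r|$ pairwise disjoint *groups*, each consisting of one or two tokens.
>
> **Valid Solutions:** a *placement*, which in every round puts the groups on distinct open slots.
>
> **Notation:** $z_c(u)$ is the number of rounds in which a group containing $u$ is put on slot $c$.
>
> **Objective:** *maximize* the *value* $\sum_{u\in U}\sum_{c\in C}z_c(u)^2$.

**Lemma 7 (linking ToP to PC)** *An instance of* ToP *can be converted in polynomial time into $5K$ partitions with $|C|+1$ nonempty sets each. From an alignment of cost at most $(1+\varepsilon)OPT$, one can compute in polynomial time a placement whose value is within $30\varepsilon K^2|C|$ of the maximum.*

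**Proof.** The universe contains the tokens and an *anchor* $a_c$ for each slot $c$. For each round $r$ it also contains *fillers*, as many as $|F_r|$ minus the number of groups of that round. Finally, it contains $\beta$ *ballast* elements, where $\beta$ exceeds the number of all other elements by 6.

Each partition has $|C|$ *small* sets, of size at most two, and one *main* set containing everything else:

- The small sets of $P_0$ are the singletons $\{a_c\}$ for $c\in C$.
- For $1\le r\le K$, the small sets of $P_r$ are the singletons $\{a_c\}$ for $c\notin F_r$, the groups of round $r$, and the fillers of round $r$ as singletons.

The instance consists of $P_1,\dots,P_K$ and $4K$ copies of $P_0$, so $k=5K$. The *overlap* of two aligned partitions is the number of elements that they put in the same column. Minimizing $f$ is the same as maximizing the total overlap. We normalize an alignment in three steps, none of which increases its cost.

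① Choose the copy of $P_0$ with the largest total overlap with $P_1,\dots,P_K$, and order all other copies in the same way. Name the column of their main sets $0$, and name the column of their sets $\{a_c\}$ by $c$.

② If the main set of $P_r$ is not in column 0, exchange it with the set of $P_r$ in column 0. The overlap with each copy of $P_0$ grows by at least $\beta-3$. The overlap with each remaining partition drops by at most $|\Sigma|\le2\beta$. As $\beta\ge6$, the gain $4K(\beta-3)$ is at least $2K\beta$.

③ If $c\notin F_r$ and the set $\{a_c\}$ of $P_r$ is not in column $c$, exchange it with the set of $P_r$ in column $c$, which is small. Neither set overlapped $P_0$ before the exchange. Thus we gain at least $4K$ and lose at most $3K$. No correctly placed anchor or main set is moved, so at most $K|C|$ exchanges occur.

In a normalized alignment, the groups and fillers of round $r$ occupy exactly the columns in $F_r$. This defines a placement, and every placement arises in this way.

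Now apply (1). The contributions of anchors, fillers and ballast do not depend on the placement. A token $u$ that appears in $d_u$ rounds contributes $k^2-(k-d_u)^2-\sum_{c\in C}z_c(u)^2$. Hence $f$ equals a constant minus the value of the placement.

It remains to bound $OPT$. An element that leaves its $P_0$-column in $e$ partitions contributes at most $k^2-(k-e)^2\le2ke$. In a normalized alignment each $P_r$ displaces at most $3|C|$ elements. Thus $OPT\le2k\cdot3K|C|=30K^2|C|$. ∎

We now construct an instance of ToP from $G$.

**Parameters.** Let $\lambda=\lceil7000/\gamma\rceil$ and $\eta=\gamma/(6144\lambda)$. Assume $q_0\le q\le n$, where $q_0$ is a sufficiently large constant, and put
$$b=\big\lfloor\min\{\tfrac12\log q,\ n/q\}\big\rfloor,\qquad L=\lambda b,\qquad T=(2b)^5.$$
We choose $q_0$ so that $b\ge1$, $64b^{12}\le q$ and $T2^b\le\eta q/4$. Further, put
$$g=\Big\lceil\frac{2n}{b^6}\Big\rceil,\qquad N=Tg,\qquad R=\Big\lfloor\frac{q-1}{T2^b}\Big\rfloor,\qquad h=\lfloor\eta2^bR\rfloor.$$
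We have $g\le3n/b^6$ and $R\ge q/(4T2^b)\ge1/\eta$. Therefore
$$N\le\frac{96n}{b},\qquad h\ge\frac{\eta q}{8T}.\tag{2}$$

**Types.** Independently and uniformly, choose a *time* $t(e)\in\mathbb Z_b$ for each edge and a *position* $p(x)\in\mathbb Z_b$ for each vertex. If $x$ is the $o$-end of an edge $e\in M_i$, put
$$s_i(x)=p(x)-t(e),\qquad o_i(x)=o.$$
If $M_i$ misses $x$, choose $s_i(x)\in\mathbb Z_b$ independently and uniformly, and put $o_i(x)=0$. The *type* of $x$ is $(s_i(x),o_i(x))_{i=1}^5$. There are $T$ possible types, and the two ends of an edge always have different types.

Also choose independent uniform *codewords* $w_\tau\in\{0,1\}^L$, one for each possible type $\tau$. We need two conditions.

- *At most $g$ vertices have any given type and position.* The vector $(p(x),s_1(x),\dots,s_5(x))$ is uniform in $\mathbb Z_b^6$, and the vectors of two distinct nonadjacent vertices are independent. So the number of vertices with a given vector has mean $n/b^6$ and variance at most $4n/b^6$. By Chebyshev's inequality and a union bound, the condition fails with probability at most $4b^{12}/n\le\frac1{16}$.
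- *Codewords of different types agree in at most $3L/4$ coordinates.* By Hoeffding's inequality, this fails with probability at most $T^2e^{-L/8}\le(2^{10}e^{-\lambda/8})^b\le\frac1{16}$.

If either condition fails, the reduction gives up. From now on, assume that both hold.

**Tokens and slots.** Create $g$ tokens of each type, $N$ in all. Assign every vertex $x$ to a token $u(x)$ of its own type, so that the vertices of a token have different positions. The first condition makes this possible. Some positions may remain unused.

The slots are the triples $(\tau,\xi,\rho)$, where $\tau$ is a type, $\xi:\mathbb Z_b\to\{0,1\}$, and $1\le\rho\le R$. There are $2^bR$ slots of each type, so $|C|\le q-1$.

**Batches.** Consider a list of disjoint groups in which no group has two tokens of the same type. Each group shares a type with at most $2(g-1)$ other groups. We can therefore color the groups greedily with $2g$ colors, so that each color class has at most one token of each type. Taking $h$ colors at a time splits the list into $\lceil2g/h\rceil$ *batches*, each with at most $h$ tokens of each type.

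We apply this to two kinds of lists:

- For $1\le\ell\le L$ and $a\in\{0,1\}$, the *solo list* $(\ell,a)$ contains, as singletons, all tokens whose type $\tau$ has $w_\tau(\ell)=a$.
- For $1\le i\le5$ and $t\in\mathbb Z_b$, the *edge list* $(i,t)$ contains the group $\{u(x),u(y)\}$ for every edge $\{x,y\}\in M_i$ with time $t$.

The groups of an edge list are disjoint. Indeed, a token of type $(s_j,o_j)_{j=1}^5$ can enter the list $(i,t)$ only through its vertex at position $t+s_i$, and that vertex meets at most one edge of $M_i$.

**Masks.** After fixing the batches, give each token $u$ an independent uniform *mask* $\mu_u:\mathbb Z_b\to\{0,1\}$. Write $\mu(x)=\mu_{u(x)}(p(x))$. A slot $(\tau,\xi,\rho)$ of the same type as $x$ *assigns $x$ to side* $\xi(p(x))\oplus\mu(x)$.

**Rounds.** Each batch of the solo list $(\ell,a)$ becomes one *solo round*. Its open slots are those whose type $\tau$ has $w_\tau(\ell)=a$.

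Each batch of the edge list $(i,t)$ gives four rounds, one for each $(\alpha_0,\alpha_1)\in\{0,1\}^2$. In such a round:

- A slot $(\tau,\xi,\rho)$ with $\tau=(s_j,o_j)_{j=1}^5$ is open if and only if $\xi(t+s_i)=\alpha_{o_i}$.
- Let $e$ be an edge of the batch, with 0-end $x_0$ and 1-end $x_1$. Its group is present if and only if $\alpha_0\oplus\mu(x_0)=\alpha_1\oplus\mu(x_1)$. If the common value is $a$, we call this occurrence of the group the *test* $(e,a)$.

In every round, each type with a token present has at least $2^bR/2\ge h$ open slots. Thus we have a valid instance of ToP. By (2) and $b\le n/q$,
$$K\le(2L+20b)\lceil2g/h\rceil=O\Big(b\Big(\frac n{bq}+1\Big)\Big)=O(n/q).\tag{3}$$

The construction has the following properties.

**(a)** A token appears in exactly $L$ solo rounds and in at most $6b$ tests. A slot of its own type is open in all these solo rounds. Any other slot is open in at most $3L/4$ of them.

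**(b)** Let $x$ be an end of $e$. A slot of the same type as $x$ is open in the round of the test $(e,a)$ if and only if it assigns $x$ to side $a$.

**(c)** Every edge $e$ has exactly two tests, $(e,0)$ and $(e,1)$. Say that a cut *passes* $(e,a)$ if some end of $e$ lies on side $a$. Then a cut of size $w$ passes exactly $|E|+w$ tests.

**Lemma 8 (from a cut to a placement)** *With probability at least $\frac78$ over the masks, some placement has value at least*
$$NL^2+2L\big(|E|+mc(G)-\gamma n/4\big).$$

**Proof.** Fix a maximum cut. For each token $u$, write the sides of its vertices in their positions, write 0 in the unused positions, and add $\mu_u$ modulo 2. Call the result $\xi_u$. The *home* of $u$ is the slot $(\tau,\xi_u,\rho_u)$, where $\tau$ is the type of $u$ and $\rho_u$ is chosen independently and uniformly. The homes are independent, and each is uniform among the slots of its type.

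An occurrence of a token in a batch is *crowded* if another token of that batch has the same home. The batches do not depend on the masks, so this has probability at most $h/(2^bR)\le\eta$. By (2), the expected number of crowded occurrences is at most
$$\eta N(L+3b)\le192\eta\lambda n=\gamma n/32.$$
By Markov's inequality, with probability at least $\frac78$ the masks admit a choice of the $\rho_u$ with at most $\gamma n/4$ crowded occurrences. Fix such a choice.

Let every token *claim* its home in each of its solo rounds. For every passed test $(e,a)$, choose one end $x$ of $e$ on side $a$, and let $u(x)$ claim its home for that group. By (a) and (b), each claimed slot is open.

An occurrence of a token in a batch gives rise to at most one claim, because a vertex lies on only one side. Discard the claims of crowded occurrences. In each round the remaining claims concern distinct slots. Grant them, and put the other groups on unused open slots.

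If $u$ has $L+y_u$ granted claims, it contributes at least $(L+y_u)^2\ge L^2+2Ly_u$. By (c), $\sum_uy_u\ge|E|+mc(G)-\gamma n/4$. ∎

**Lemma 9 (from a placement to a cut)** *From any placement one can compute in polynomial time a cut, of size $w$ say, such that the value of the placement is at most*
$$NL^2+2L\big(|E|+w+\gamma n/4\big).$$

**Proof.** Fix a token $u$. Write $z_c(u)=v_c+y_c$, where $v_c$ counts solo rounds and $y_c$ counts tests. By (a), $\sum_cv_c=L$ and $\sum_cy_c\le6b$.

Define the *home* of $u$ to be a slot $c^*$ maximizing $v_c$, and put $d=L-v_{c^*}$. Then $\sum_cv_c^2\le L(L-d)$, and $v_c\le d$ for $c\ne c^*$. Consequently,
$$\sum_cz_c(u)^2\le L^2+2Ly_{c^*}+36b^2-d(L-12b).\tag{4}$$
Call $u$ *honest* if its home has the same type as $u$.

**Case 1: $u$ is honest.** We drop the last term of (4). The contribution of $u$ is at most $L^2+2Ly_{c^*}+36b^2$.

**Case 2: $u$ is not honest.** By (a), $d\ge L/4$. Since $L\ge60b$, we have $d(L-12b)\ge12Lb\ge2Ly_{c^*}$. The contribution of $u$ is at most $L^2+36b^2$.

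Put every vertex of an honest token on the side assigned to it by that token's home. Put the remaining vertices on side 0. Let $w$ be the size of this cut.

By (b), a test that is placed on the home of one of its honest tokens is passed. Its two tokens have different types, so if both are honest they have different homes. Hence each test is counted at most once in the sum of $y_{c^*}$ over honest tokens. By (c), this sum is at most $|E|+w$.

Finally, (2) gives $36b^2N\le3456nb\le2L\cdot\gamma n/4$. ∎

**Proof of Lemma 5.** For $q<q_0$, use Lemma 6. It suffices that $c_1\ge q_0$ and $c_2\le\gamma/(2q_0\log q_0)$.

For $q\ge q_0$, apply Lemma 7 to the instance of ToP just constructed. With probability at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$, the construction succeeds and the conclusion of Lemma 8 holds. Property (i) follows from (3) and $|C|\le q-1$.

By Lemmas 7, 8 and 9, an alignment of cost at most $(1+\varepsilon)OPT$ yields a cut of size
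$$w\ge mc(G)-\frac{\gamma n}2-\frac{15\varepsilon K^2q}{L}.$$
This is at least $mc(G)-\gamma n$ whenever $\varepsilon\le\gamma nL/(30K^2q)$. By (3) and the choice of $b$,
$$\frac{\gamma nL}{30K^2q}=\Omega\Big(\frac{bq}n\Big)=\Omega\Big(\min\Big\{1,\frac{q\log q}n\Big\}\Big).$$
This proves Property (ii). ∎

To cover values of $k$ as small as 3, we use the reduction of [4, Section 2]. In our notation, it produces three partitions with $48n$ sets each. A cut with $a$ uncut edges gives an alignment with $f=288n+12a$. Conversely, an alignment with $f=288n+12a$ gives, in polynomial time, a cut with at most $a$ uncut edges. Since $OPT\le306n$, an alignment within ratio $1+\gamma/26$ gives a cut of size at least $mc(G)-\gamma n$.

We can now prove Theorem 3. Choose a positive rational $\varepsilon_0\le\min\{c_2,\gamma/26\}$, and let $A=\max\{48c_1,336/c_2\}$. Given a regime and a cubic graph $G$, take $m=O(n)$ with $B(k_m,q_m,\varepsilon_m)\ge An$.

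- If $q_m\ge48n$, use the reduction of [4].
- Otherwise use Lemma 5 with $q=\min\{q_m,n\}$. Here $q_m\le48q$ and $\log q_m\le7\log q$, so
$$k_m\ge\frac{An}{q_m}\ge\frac{c_1n}q,\qquad\varepsilon_m\le\frac{q_m\log q_m}{An}\le\frac{c_2\,q\log q}n.$$
Also $\varepsilon_m\le c_2$.

In either case, an algorithm solving the regime in time $2^{\delta m}|I|^{O(1)}$ gives a cut of size at least $mc(G)-\gamma n$. It does so with probability at least $\frac34\cdot\frac23=\frac12$ and in time $2^{O(\delta n)}n^{O(1)}$. For small $\delta$ this contradicts Lemma 4, and Theorem 3 follows.

## 3 A Matching Algorithm for PC

The next lemma combines dynamic programming over subsets with the sampling argument of Inaba, Katoh and Imai [13], which also underlies [6, 10]. We sample whole partitions, and pairwise independence makes the algorithm deterministic.

**Lemma 10** PC *can be solved exactly in time $4^{kq}|I|^{O(1)}$. For $0<\varepsilon\le1$, it can be approximated within $1+\varepsilon$ in deterministic time $(q!)^{\lceil1/\varepsilon\rceil}(|I|/\varepsilon)^{O(1)}$. The faster of the two algorithms takes time $2^{O(B(k,q,\varepsilon))}|I|^{O(1)}$.*

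**Proof.** For the exact algorithm, build the alignment one column at a time, recording which sets of each partition have been used. There are at most $2^{kq}$ states, each with at most $q^k\le2^{kq}$ choices for the next column.

For the approximation, represent an ordered partition by its $q\times|\Sigma|$ incidence matrix. Let $t=\lceil1/\varepsilon\rceil+1$, and let $p$ be a prime between $2kt$ and $4kt$. The algorithm is as follows:

- For every $\alpha,\beta\in\mathbb Z_p$, form the indices $j_s=1+(((\alpha+\beta s)\bmod p)\bmod k)$ for $1\le s\le t$.
- Fix an order of $P_{j_1}$ and try all orders of $P_{j_2},\dots,P_{j_t}$. Let $Y$ be the average of the resulting $t$ matrices.
- For each $Y$, use bipartite matching to order each partition so that its squared Euclidean distance to $Y$ is smallest. Return the best alignment found.

Let $X_1,\dots,X_k$ be the matrices of an optimal alignment, and let $\bar X$ be their mean. Put $Z_j=X_j-\bar X$ and $W=\frac1k\sum_j\|Z_j\|^2$. We observe the following.

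- The cost of any alignment is $k$ times the sum of squared distances of its matrices to their mean, and the mean minimizes that sum. Thus $OPT=k^2W$, and the alignment obtained from $Y$ costs at most
$$k\sum_j\|X_j-Y\|^2=OPT+k^2\|Y-\bar X\|^2.$$
- For uniform $\alpha,\beta$, the indices $j_s$ are pairwise independent and identically distributed. Each value has probability within $1/p$ of $1/k$. Since $\sum_jZ_j=0$ and $k/p\le1/(2t)$,
$$\|\mathbb EZ_{j_s}\|\le\frac{\sqrt W}{2t},\qquad\mathbb E\|Z_{j_s}\|^2\le\Big(1+\frac1{2t}\Big)W.$$
- Hence $Y^*=\frac1t\sum_sX_{j_s}$ satisfies
$$\mathbb E\|Y^*-\bar X\|^2\le\Big(\frac1t+\frac3{4t^2}\Big)W\le\frac W{t-1}\le\varepsilon W.$$

Up to a renaming of the columns, the algorithm tries $Y^*$ for every $\alpha,\beta$. One of these trials has cost at most $(1+\varepsilon)OPT$. ∎

**Corollary 11** *Assume Gap-ETH.*

1. *For fixed $0<\varepsilon\le\varepsilon_0$, the ratio $1+\varepsilon$ cannot be achieved in time $q^{o(q)}|I|^{O(1)}$, even for $O(\log q)$ partitions with at most $q$ sets each.*
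2. *Even for $q=2$, there is no approximation scheme with running time $2^{o(1/\varepsilon)}|I|^{O(1)}$.*
3. *Consider instances with $q\le H(|\Sigma|)$. They admit a polynomial-time approximation scheme if $H(x)=O(\log x/\log\log x)$, and admit none if $H(x)=\omega(\log x/\log\log x)$.*

**Proof.** For the first part, apply Theorem 3 with $k_m=\lceil\log m\rceil+3$, $q_m=\lceil m/k_m\rceil+1$ and $\varepsilon_m=\varepsilon_0$. For the second, take $k_m=m+2$, $q_m=2$ and $\varepsilon_m=\varepsilon_0/m$.

The positive half of the third part follows, unconditionally, from Lemma 10. For the negative half, take an instance of the first regime, fix $\theta>0$, and replace every element by $\lceil2^{\theta m}\rceil$ copies. This multiplies all costs by the same number. The new universe has $\log|\Sigma|/\log\log|\Sigma|=\Omega(m/\log m)$, so $q_m\le H(|\Sigma|)$ for large $m$. A polynomial-time scheme would therefore solve the regime in time $2^{O(\theta m)}|I|^{O(1)}$. For small $\theta$ this contradicts Theorem 3. ∎

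## 4 An Example with Sets of Size Two

Let $LB$ be the sum, over all pairs of partitions, of the optimal cost of aligning that pair. The ratio in [4] is proved by comparison with $LB$. A natural strengthening is to align every subfamily of $\ell$ partitions optimally, add the costs, and divide by $\binom{k-2}{\ell-2}$. By Lemma 10, each subproblem takes time $2^{O(\ell q)}|I|^{O(1)}$.

The following example shows that this may gain nothing until $\ell$ has order $\log q$. At that point the time bound is again $q^{\Theta(q)}$. We use random Cayley graphs as in [2]. The underlying contrast between $\frac12$ and $\frac13$ also occurs in the integrality gap example for correlation clustering in [7].

**Theorem 12** *For every fixed $0<\zeta<1$ there is a $\kappa>0$ such that, for every sufficiently large power of two $q$, there are $k=\Theta(\log q)$ partitions of a $2q$-element universe into pairs with these properties:*

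**(i)** *Any $\lfloor\kappa\log q\rfloor$ of them have an alignment that is simultaneously optimal for every two of them.*

**(ii)** *The whole family has $OPT\ge(\frac43-\zeta)LB$.*

**Proof.** Let $2q=2^d$, $\Sigma=\mathbb F_2^d$ and $k=\lceil64d/\zeta^2\rceil$. Choose $g_1,\dots,g_k\in\Sigma$ independently and uniformly. With probability tending to 1, both of the following hold.

- Every nonzero $a\in\Sigma$ satisfies $\frac1k\sum_j(-1)^{a\cdot g_j}\ge-\zeta/4$. By Hoeffding's inequality, the failure probability is at most $2^de^{-2d}$.
- Any $\ell=\lfloor\kappa d\rfloor$ of the $g_j$ are linearly independent. For small $\kappa$ there are at most $(ek/\ell)^\ell\le2^{d/2}$ nonempty index sets of size at most $\ell$, and each sums to zero with probability $2^{-d}$.

Fix such a choice with $\ell\ge2$. Let $P_j$ consist of the pairs $\{x,x+g_j\}$. Together these pairs are the $kq$ edges of a simple $k$-regular graph.

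Distinct pairs have symmetric difference at least 2, so aligning two partitions costs at least $2q$. For any $\ell$ indices, there is an $a$ with $a\cdot g_j=1$ for all of them. Index the columns by the $q$ elements $x$ with $a\cdot x=0$, and put each pair of these partitions in the column of its unique such element. Every two of the partitions then cost exactly $2q$. This proves (i), and shows that $LB=qk(k-1)$.

Now take any alignment of all $k$ partitions. Each column $c$ is a simple graph with $k$ edges, in which $x$ has degree $z_c(x)$. Put
$$\Phi=\sum_{x,c}z_c(x)^2=\sum_c\sum_{\{x,y\}\in c}\big(z_c(x)+z_c(y)\big),\qquad t_x=\max_cz_c(x).$$
In one column, at most $2k^{1/4}$ vertices have degree above $k^{3/4}$, and they span at most $2k^{1/2}$ edges. So the smaller endpoint degrees of the edges of a column sum to at most $k^{7/4}+2k^{3/2}\le3k^{7/4}$. It follows that
$$\sum_xt_x^2\le\Phi\le\sum_{\text{edges }\{x,y\}}\max\{t_x,t_y\}+3qk^{7/4}.\tag{5}$$

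For $0\le\theta\le1$, let $s(\theta)$ be the fraction of vertices with $t_x>\theta k$. The normalized adjacency matrix has eigenvalues $\frac1k\sum_j(-1)^{a\cdot g_j}\ge-\zeta/4$. Hence a vertex set of density $1-s$ contains at least a $(1-s)^2-\zeta/4$ fraction of the edges. Therefore
$$\sum_{\text{edges }\{x,y\}}\max\{t_x,t_y\}\le qk^2\int_0^1\Big(2s-s^2+\frac\zeta4\Big)d\theta,\qquad\sum_xt_x^2=2qk^2\int_0^12\theta s\,d\theta.$$
Write $\Phi=2\Phi-\Phi$ and apply both sides of (5). Since $2(1-\theta)s-s^2\le(1-\theta)^2$, we obtain
$$\frac{\Phi}{2qk^2}\le\int_0^1\big(2(1-\theta)s-s^2\big)d\theta+\frac\zeta4+3k^{-1/4}\le\frac13+\frac\zeta4+3k^{-1/4}.$$
By (1), the cost of the alignment is
$$2qk^2-\Phi\ge\Big(\frac43-\frac\zeta2-6k^{-1/4}\Big)qk^2.$$
For large $q$ this is at least $(\frac43-\zeta)LB$, which proves (ii). ∎
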